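\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
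\newcommand{\B}{\mathbf{B}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\title{Blind Algebraic Diversity: The Statistical and Computational\\ Cost of an Unknown Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance on $M$ sensors that is invariant under a known transitive group can be estimated from a number of snapshots independent of $M$. We determine the cost of not knowing the group, for Gaussian snapshots whose covariance has bounded condition number. A \emph{Blind Information Theorem} gives, for every such covariance, the information that $L=O(\log M)$ snapshots carry about a hidden labeling of the sensors. The formula is a minimum over partitions of the sensors. It yields the optimal learning curve for every transitive symmetry: a staircase whose steps are block systems of the group, attained by one estimator that knows neither the group nor the spectrum. For primitive symmetry there is a single step, at $L=\log M/\log(1/\text{spectral flatness})$. Below it no estimator improves on white noise, and above it a matched group can be found. We then prove a \emph{Low-Degree Barrier}: for hidden cyclic symmetry of prime order, and more generally hidden elementary Abelian symmetry, polynomial estimators of degree $M^{o(1)}$ require $M^{1-o(1)}$ snapshots. This is essentially the number required with no symmetry at all. Within the low-degree model, blind group matching therefore has an exponential gap between its statistical and computational sample complexities.
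\end{abstract}

\noindent\textbf{Index Terms}: Algebraic diversity, blind group matching, covariance estimation, spectral flatness, block systems, mutual information, all-or-nothing transition, low-degree polynomials.

\section{Introduction}

\noindent\textbf{C}an a symmetry replace data when nobody says what the symmetry is? A known symmetry certainly can. If the covariance of $M$ sensors commutes with a transitive permutation group, averaging the sample covariance over that group leaves at most $M$ free parameters in place of $M^2$. Thornton's \emph{algebraic diversity} framework~\cite{thornton} builds on this fact and identifies the choice of the group as its central open problem. Choosing the group from the data is called \emph{blind group matching}.

There are two questions to settle. The first is how many snapshots any method needs. The second is whether a method of reasonable complexity can work with that many. We answer the first exactly, to leading order, for every transitive group and every well-conditioned invariant covariance. No sparsity, smoothness or genericity is assumed. We answer the second negatively for low-degree polynomial estimators, a standard model of efficient computation in high-dimensional statistics.

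The first answer comes from a tradeoff. Placing one sensor relative to another takes $\log M$ nats of information. Each snapshot supplies evidence for a proposed placement, in an amount given by a log-determinant. A cluster of sensors becomes visible when the accumulated evidence pays for its description. We prove that this accounting is exact, even when all pairwise correlations are far too small to detect individually.

\subsection{Contributions}

There are three consequences for estimation.
\begin{enumerate}
\item \textbf{Blind matching takes logarithmically many snapshots.} With $o(\log M)$ snapshots an unknown symmetry gives no gain. With $L/\log M\to\infty$, every transitive symmetry can be exploited (Corollary~\ref{cor:extremes}).
\item \textbf{Spectral flatness sets the threshold.} For primitive symmetry, the sharp constant depends only on the ratio of the geometric and arithmetic means of the eigenvalues (Corollary~\ref{cor:flat}).
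\item \textbf{Low-degree methods can lose the whole group gain.} There are shuffled circulant covariances for which $7\log M$ snapshots suffice, while low-degree estimators need $M^{1-o(1)}$ (Remark~\ref{rem:gap}).
\end{enumerate}
They follow from four results.
\begin{enumerate}
\setcounter{enumi}{3}
\item \textbf{Information--Risk Identity} (Proposition~\ref{prop:identity}): for any prior on well-conditioned covariances, mutual information equals cumulative Bayes risk up to $O(M\sqrt L)$.
\item \textbf{Blind Information Theorem} (Theorem~\ref{thm:info}): a formula for the mutual information of an arbitrary covariance under a random relabeling.
\item \textbf{Blind Learning Curve} (Theorem~\ref{thm:curve}): matching lower and upper bounds on the risk, for each covariance separately.
\item \textbf{Low-Degree Barrier} (Theorem~\ref{thm:lowdeg}): a nonasymptotic lower bound for estimators of each degree.
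\end{enumerate}

\subsection{Notation}

Logarithms are natural and $[M]=\{1,\dots,M\}$. Matrix norms are Frobenius norms. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $\cum$ for a joint cumulant. The matrix of a permutation $g$ is $\mathbf P_g$. Two numbers $\kappa>1$ and $\alpha_0>0$ are fixed throughout, and constants $c,C$ may depend on them. Asymptotic statements refer to $M\to\infty$ and are uniform over the covariances concerned.

\subsection{Organization}

Section~\ref{sec:frame} sets up the model, and Section~\ref{sec:entropy} develops the entropy estimates. Section~\ref{sec:info} proves the information formula and Section~\ref{sec:curve} derives the learning curve. Section~\ref{sec:lowdeg}, which can be read independently, proves the low-degree bound. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss scope and conclude.

\subsection{Related Work}

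\textbf{Covariance estimation under symmetry.} Estimation with a known group is classical~\cite{andersson}, and its high-dimensional gains were quantified by Shah and Chandrasekaran~\cite{shah}. Graczyk et al.~\cite{graczyk} give a Bayesian procedure for selecting the group. Thornton proposes a spectral concentration score~\cite{thornton} and an eigenvalue relaxation~\cite{thornton2}. We study the limits of any such procedure when the action on the sensors is unknown.

\textbf{Counting symmetries.} Xia and Zheng~\cite{xiazheng} present Pyber's bound of $2^{O(M\log M)}$ on the number of minimally transitive groups. This count already indicates that $O(\log M)$ snapshots should suffice, but it does not identify the threshold for a given covariance. Our universal estimator uses Su and Xia's theorem on vertex-transitive digraphs~\cite{suxia}.

\textbf{Thresholds for planted structures.} The closest statistical results concern subgraphs planted in independent noise. Mossel et al.~\cite{mossel} characterize all-or-nothing transitions, and Lee et al.~\cite{lee} obtain staircase error curves, both under a density assumption. Our signal is a covariance, so the noise in its sample entries is dependent. Our formula covers sparse and dense matrices together, and its proof is different. The optimization over partitions that appears is Narayanan's principal lattice of partitions~\cite{narayanan}, which also underlies info-clustering~\cite{chan}.

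\textbf{Entropy methods.} Proposition~\ref{prop:identity} plays the role that the I-MMSE identity~\cite{gsv} plays for an unknown mean. Its proof combines Stein's identity with the Ornstein--Uhlenbeck flow, as do Ledoux, Nourdin and Peccati~\cite{lnp}. Lemma~\ref{lem:side} adapts the entropy continuity argument of Polyanskiy and Wu~\cite{pw}. Revealing side information until a posterior mean stabilizes is the idea behind pinning lemmas~\cite{montanari}.

\textbf{Low-degree lower bounds.} We use the cumulant method of Schramm and Wein~\cite{sw}. Even, Giraud and Verzelen~\cite{egv}, building on F\'eray~\cite{feray}, extended it to hidden permutations and applied it to feature matching and the seriation of banded matrices. A dense hidden circulant requires additional cancellations, which come from linear relations in the group. Lemma~\ref{lem:relations} supplies them.

\section{Mathematical Framework}\label{sec:frame}

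\subsection{Signal Model and Informed Estimation}

Let $\cK$ be the convex set of Hermitian $M\times M$ matrices with spectrum in $[1/\kappa,\kappa]$. Given $\R\in\cK$, the snapshots $\x_1,\x_2,\dots$ are independent $\mathcal{CN}(\mathbf 0,\R)$ vectors, and $X_L=(\x_1,\dots,\x_L)$. Let $\Aut(\R)$ be the group of permutations commuting with $\R$, and put
\[
\cT=\{\R\in\cK:\Aut(\R)\text{ is transitive}\}.
\]
The \emph{relabeling} of $\R$ by $\theta\in S_M$ is $\R^\theta=(R_{\theta_i\theta_j})_{i,j}$. We call $\theta_i$ the \emph{label} of sensor $i$.

The divergence between two centered complex Gaussians is
\[
\KL(\R\|\Sm)=\Tr(\Sm^{-1}\R)-\log\det(\Sm^{-1}\R)-M .
\]
The \emph{risk} of a positive-definite estimator $\hat\R$ is $M^{-1}\E\KL(\R\|\hat\R)$. On $\cK$ we have $c\|\R-\Sm\|^2\le\KL(\R\|\Sm)\le C\|\R-\Sm\|^2$, and both $\log\det$ and $\KL(\cdot\|\Sm)$ are $C\sqrt M$-Lipschitz.

For a transitive group $G$, let $\Pi_G\R=|G|^{-1}\sum_g\mathbf P_g\R\mathbf P_g^T$. This is the orthogonal projection onto the commutant, which has dimension at most $M$. The group-averaged estimator is $\mathbf F_G=\Pi_G(L^{-1}\sum_\ell\x_\ell\x_\ell^H)$. Each orthonormal coordinate of $\x\x^H$ has variance at most $\kappa^2$, so
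\begin{equation}\label{eq:informed}
\E\|\mathbf F_G-\Pi_G\R\|^2\le\kappa^2M/L .
\end{equation}
With a known matched group, the squared error per sensor is thus $O(1/L)$.

\subsection{Partitions and the Matching Cost}

For a partition $\cP$ of $[M]$ into $|\cP|$ blocks, let $\R_\cP\in\cK$ be obtained from $\R$ by setting the entries between different blocks to zero. The loss per sensor is
\[
d_\R(\cP)=\frac{\KL(\R\|\R_\cP)}M=\frac{\log\det\R_\cP-\log\det\R}M .
\]

\begin{definition}[Matching Cost]
For $\R\in\cK$ and $\alpha\ge0$, let
\begin{equation}\label{eq:psi}
\Psi_\R(\alpha)=\min_\cP\Bigl\{1-\frac{|\cP|}M+\alpha\,d_\R(\cP)\Bigr\}.
\end{equation}
\end{definition}

The function $\Psi_\R$ is concave, nondecreasing and piecewise linear, with $\Psi_\R(0)=0$ and $\Psi_\R<1$. It is unchanged by relabeling, and $|\Psi_\R(\alpha)-\Psi_\Sm(\alpha)|\le C\alpha\|\R-\Sm\|/\sqrt M$. For $\R\in\cT$ the diagonal is constant, so the partition into singletons has loss
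\[
\varphi(\R)=\log\frac{\Tr(\R)/M}{(\det\R)^{1/M}} .
\]
This is the risk of the best white-noise model, and $e^{-\varphi(\R)}$ is the \emph{spectral flatness}.

\begin{proposition}[Optimal Partitions Are Block Systems]\label{prop:blocks}
The minimum in~\eqref{eq:psi} is attained by a partition invariant under $\Aut(\R)$.
\end{proposition}

\begin{proof}
Up to scaling and an additive constant, the objective is $\sum_{b\in\cP}(\alpha\log\det\R_b-1)$, where $\R_b$ is a principal submatrix. Let $\cP$ be a minimizer with the fewest blocks, and let $g\in\Aut(\R)$. Then $g\cP$ is also a minimizer.

List the blocks of both partitions. Whenever two listed sets intersect and are not nested, replace them by their union and intersection. The total cost does not increase, because $b\mapsto\log\det\R_b$ is submodular. The process stops, because $\sum|b|^2$ increases. The final list covers every point twice, and any two members are nested or disjoint. It therefore splits into two partitions, one consisting of the maximal members. Both must be minimizers. The partition into maximal members coarsens both $\cP$ and $g\cP$, so by the choice of $\cP$ it equals both.
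\end{proof}

\section{Entropy of Gaussian Covariance Mixtures}\label{sec:entropy}

A mixture of Gaussians has nearly Gaussian entropy unless one sample substantially changes the posterior mean of its covariance.

\begin{lemma}[Near-Gaussianity]\label{lem:gauss}
Let $\R\in\cK$ be random with mean $\bar\R$, and let $\x\sim\mathcal{CN}(\mathbf 0,\R)$ given $\R$. Then
\[
0\le\log\det(\pi e\bar\R)-h(\x)\le C\sqrt M\,\bigl(\E\|\E[\R\mid\x]-\bar\R\|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Pass to real coordinates and whiten by the mean covariance. We obtain $z_0\in\mathbb R^{2M}$ with conditional law $N(0,\Id+\A)$, where $\E\A=0$ and $\Id+\A$ has spectrum in $[\kappa^{-2},\kappa^2]$. The quantity to be bounded is the divergence $\Delta$ of $z_0$ from the standard Gaussian $\gamma$. It suffices to prove $\Delta\le C\sqrt M\,a$, where $a^2=\E\|\E[\A\mid z_0]\|^2$.

Let $z_t=e^{-t}z_0+\sqrt{1-e^{-2t}}\,\zeta$, with $\zeta\sim\gamma$ independent. Let $u_t$ be the logarithm of its density relative to $\gamma$, and put $J(t)=\E|\nabla u_t(z_t)|^2$. The de Bruijn and Bakry--\'Emery identities~\cite{bgl} state that
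\[
\Delta=\int_0^\infty J(t)\,dt,\qquad -J'(t)=2J(t)+2\E\|\nabla^2u_t(z_t)\|^2 .
\]
The bounded spectrum gives Gaussian tails and polynomially bounded derivatives of $u_t$, which justify these identities and the integrations below. Since $\nabla u_0(z_0)=\E[(\Id-(\Id+\A)^{-1})z_0\mid z_0]$, we have $J(0)\le CM$. Hence $\int_0^\infty\E\|\nabla^2u_t\|^2dt\le CM$.

Integrate by parts under $\gamma$, and then under the conditional law $N(0,\Id+e^{-2t}\A)$ of $z_t$:
\[
J(t)=\E\bigl[z_t\cdot\nabla u_t-\Tr\nabla^2u_t\bigr]=e^{-2t}\,\E\Tr\bigl(\A\nabla^2u_t(z_t)\bigr).
\]
In the last expression we may replace $\A$ by $\E[\A\mid z_0]$. Thus $J(t)\le e^{-2t}a\,(\E\|\nabla^2u_t\|^2)^{1/2}$. Integration and Cauchy--Schwarz finish the proof.
\end{proof}

\begin{proposition}[Information--Risk Identity]\label{prop:identity}
For any prior on $\cK$, let $r_\ell$ be the least value of $\E\KL(\R\|\hat\R)$ over estimators based on $X_\ell$. Then $r_\ell$ is nonincreasing, and
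\[
0\le\sum_{\ell<L}r_\ell-I(\R;X_L)\le CM\sqrt L .
\]
\end{proposition}

\begin{proof}
Monotonicity holds because an estimator may ignore a snapshot. The optimal estimator is $\hat\R_\ell=\E[\R\mid X_\ell]$, so $r_\ell=\E[\log\det\hat\R_\ell-\log\det\R]$. Lemma~\ref{lem:gauss}, applied conditionally on $X_\ell$, gives
\[
0\le r_\ell-I(\R;\x_{\ell+1}\mid X_\ell)\le C\sqrt M\,(\E\|\hat\R_{\ell+1}-\hat\R_\ell\|^2)^{1/2}.
\]
The expected squared martingale increments sum to at most $\kappa^2M$. Sum over $\ell$ and apply Cauchy--Schwarz.
\end{proof}

We also need to condition on side information that depends on the snapshot itself.

\begin{lemma}[Replacement by a Fresh Snapshot]\label{lem:side}
Let $\R\in\cK$ be a function of a random variable $\theta$, and let $\x$ and $\x'$ each have law $\mathcal{CN}(\mathbf 0,\R)$ given $\theta$. Suppose that $\x'$ is independent of $V$ given $\theta$, and put $k=I(\x;V\mid\theta)$. Then
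\[
h(\x\mid V)\ge h(\x'\mid V)-k-C\sqrt{Mk}.
\]
\end{lemma}

\begin{proof}
Let $q_V$ be the density of $\x'$ given $V$. It is a mixture of centered Gaussians with covariances in $\cK$, so $|\nabla\log q_V(z)|\le2\kappa|z|$. By joint convexity, the expected divergence of the law of $\x$ given $V$ from $q_V$ is at most $k$. Hence $h(\x\mid V)\ge-\E\log q_V(\x)-k$.

Talagrand's inequality~\cite{talagrand} bounds the squared Wasserstein distance to the standard Gaussian by twice the divergence. After rescaling, it lets us couple $\x$ and $\x'$ conditionally on $(\theta,V)$ so that $\E|\x-\x'|^2\le Ck$. Both vectors have second moment at most $\kappa M$. Therefore $|\E\log q_V(\x)-\E\log q_V(\x')|\le C\sqrt{Mk}$.
\end{proof}

\section{The Blind Information Theorem}\label{sec:info}

The following theorem requires no symmetry.

\begin{theorem}[Blind Information Theorem]\label{thm:info}
Let $\R_0\in\cK$, let $\theta$ be uniform on $S_M$, and let the snapshots have covariance $\R=\R_0^\theta$. Uniformly over $\R_0$ and $L\le\alpha_0\log M$,
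\[
\frac{I(\theta;X_L)}{M\log M}=\Psi_{\R_0}\Bigl(\frac L{\log M}\Bigr)+o(1).
\]
\end{theorem}

For the lower bound we give the observer short hints. They convert partial knowledge of $\R$ into nearly complete knowledge of some diagonal blocks, with almost no knowledge between blocks.

\begin{proof}
Fix an integer $J$ and put $\delta=1/J$. We let $M\to\infty$ first and $J\to\infty$ afterwards. The implied constants in $O(\cdot)$ may depend on $\delta$, but $C$ does not. To \emph{round} a principal submatrix of bounded size means to replace it, with squared error at most $\delta$, by a member of a fixed finite set of Hermitian matrices with spectrum in $[1/\kappa,\kappa]$.

\medskip\noindent\textit{Step 1: Upper bound.}
Let $\cP_0$ attain $\Psi_{\R_0}(L/\log M)$, and let $\cP=\theta^{-1}\cP_0$. We describe a matrix $\Sm\in\cK$ that is block diagonal along $\cP$. For blocks with more than $1/\delta$ sensors, give all the labels, and copy those blocks from $\R$. In each other block, let every sensor except the first name the first, and give the rounded submatrix. There are at most $\delta M$ large blocks. So $\Sm$ belongs to a fixed set $\mathcal S(\R_0)$, and
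\begin{equation}\label{eq:cover}
\begin{aligned}
\log|\mathcal S(\R_0)|&\le(M-|\cP_0|+\delta M)\log M+O(M),\\
\KL(\R\|\Sm)&=\KL(\R\|\R_\cP)+\KL(\R_\cP\|\Sm)\le Md_{\R_0}(\cP_0)+C\delta M .
\end{aligned}
\end{equation}
The upper bound follows from $I(\theta;X_L)\le H(\Sm)+I(\theta;X_L\mid\Sm)\le H(\Sm)+L\,\E\KL(\R\|\Sm)$.

\medskip\noindent\textit{Step 2: The hints.}
Put $\eta=\delta^2$ and choose $\tau>0$ with $8\kappa^2\tau^2\le\eta\delta^3$. We construct hints in rounds $j=0,\dots,J-1$. Let $W_j$ consist of the hints sent before round $j$, and put
\[
\B_j=\E[\R\mid X_{L+j},W_j].
\]
The receiver in round $j$ knows $(X_{L+j},W_j)$, and hence $\B=\B_j$. The hint has five parts.

\begin{enumerate}
\item[(a)] \emph{Strong pairs.} Join distinct sensors $i,k$ if both $|R_{ik}|\ge\tau$ and $|B_{ik}|\ge\tau$, and send this graph $\Gamma$. Rows of matrices in $\cK$ have norm at most $\kappa$, so either condition alone defines a graph of degree at most $\kappa^2/\tau^2$. Thus $\Gamma$ takes $O(M)$ bits to specify given $\B$, and also given $\theta$.

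\item[(b)] \emph{Seeds.} Select each sensor independently with probability $\eta$, using fresh randomness. Send the selected set $\Sigma$ and its labels.

\item[(c)] \emph{Located sensors.} Let $\mathcal E_i$ be the set of sensors $k\ne i$ not adjacent to $i$ in $\Gamma$. For each label $g$ the receiver can compute
\[
f_i(g)=\sum_{k\in\Sigma\cap\mathcal E_i}\overline{B_{ik}}\,(\R_0)_{g,\theta_k}.
\]
The vector $f_i$ is $\R_0$ applied to a vector of norm at most $\kappa$. So the list $\{g:|f_i(g)|\ge\eta\delta/2\}$ has at most $4\kappa^4/(\eta\delta)^2$ members. Call $i$ \emph{located} if $\theta_i$ is on its list. Send the located sensors and the positions of their labels in their lists, using $O(M)$ bits.

\item[(d)] \emph{Propagation.} Let $T$ be the union of the components of $\Gamma$ that contain a located sensor or have more than $1/\eta$ sensors. Send one label in each of the at most $\eta M$ large components. Given the label of a sensor, the label of a neighbor has at most $\kappa^2/\tau^2$ possible values. Send all remaining labels on $T$ along spanning trees, using $O(M)$ bits.

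\item[(e)] \emph{Small components.} For each component outside $T$, send the rounded submatrix of $\R$. This takes $O(M)$ bits in total.
\end{enumerate}

Each hint has entropy at most $2\eta M\log M+O(M)$, so
\begin{equation}\label{eq:hints}
H(W_J)\le2\delta M\log M+O(M).
\end{equation}
The sequence $\B_0,\dots,\B_J$ is a martingale in $\cK$. We can therefore fix a round $j$ with
\[
\E\|\B_{j+1}-\B_j\|^2\le\kappa^2\delta M .
\]
From now on all objects refer to this round, and $\B'=\B_{j+1}$.

Let $\cP$ be the partition whose blocks are $T$, if nonempty, and the components outside $T$. Let $\Sm$ be the block diagonal matrix formed from $\R_T$ and the rounded submatrices. Then $\|\Sm-\R_\cP\|^2\le\delta M$. The variable $Z=(\Gamma,T,\theta|_T,\Sm)$ is known to the receiver after this round, and
\begin{equation}\label{eq:Z}
H(Z\mid\theta)=O(M),\qquad H(\theta\mid Z)\le\E|\cP|\log M+O(M).
\end{equation}
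The first bound holds because $\theta$, $\Gamma$ and $T$ determine $Z$. For the second, give one label in each component outside $T$ and propagate as in (d).

\medskip\noindent\textit{Step 3: The posterior mean is close to $\Sm$.}
Put $c_i=\sum_{k\in\mathcal E_i}\overline{B_{ik}}R_{ik}$, so that $|c_i|\le\kappa^2$. Each term has a factor of modulus less than $\tau$. Over the choice of seeds, $f_i(\theta_i)$ therefore has mean $\eta c_i$ and variance at most $2\eta\kappa^2\tau^2$. By Chebyshev's inequality, a sensor with $|c_i|\ge\delta$ fails to be located with probability at most $\delta$. Hence
\[
\E\sum_{i\notin T}|c_i|\le(1+\kappa^2)\delta M .
\]
The objects $\B$, $\Gamma$ and $T$ are measurable with respect to the information defining $\B'$. Using $|b'|^2\le2\operatorname{Re}(\bar bb')+|b'-b|^2$, we obtain
\[
\E\sum_{i\notin T}\sum_{k\in\mathcal E_i}|B'_{ik}|^2\le2\,\E\sum_{i\notin T}\operatorname{Re}c_i+\E\|\B'-\B\|^2\le C\delta M .
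\]
Every pair of sensors in different blocks of $\cP$ occurs in this sum in at least one order. Within the blocks, $\B'-\Sm$ is a conditional expectation of $\R_\cP-\Sm$. Consequently
\begin{equation}\label{eq:closed}
\E\|\B'-\Sm\|^2\le C\delta M .
\end{equation}

\medskip\noindent\textit{Step 4: Lower bound.}
Put $n=L+j$ and $U=(W_{j+1},Z)$. Since $Z$ is a function of $(X_n,W_{j+1})$,
\begin{equation}\label{eq:split}
I(\theta;X_n)\ge I(\theta;U)+I(\theta;X_n\mid U)-H(W_{j+1}).
\end{equation}
By~\eqref{eq:Z}, the first term is at least $(M-\E|\cP|)\log M-O(M)$.

For the second term, put $V_\ell=(U,X_{\ell-1})$ for $1\le\ell\le n$. The snapshot $\x'=\x_{n+1}$ is independent of $V_\ell$ given $\theta$. Both $\E[\R\mid V_\ell]$ and $\E[\R\mid V_\ell,\x']$ are conditional expectations of $\B'$, and $V_\ell$ determines $\Sm$. By~\eqref{eq:closed}, both are within mean squared distance $C\delta M$ of $\Sm$. Lemma~\ref{lem:gauss}, applied conditionally, and the Lipschitz bound for $\log\det$ give
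\[
h(\x'\mid V_\ell)\ge\E\log\det(\pi e\R_\cP)-C\sqrt\delta\,M .
\]
The snapshots are independent given $\theta$. So the numbers $k_\ell=I(\x_\ell;V_\ell\mid\theta)$ satisfy
\[
\sum_{\ell\le n}k_\ell=I(X_n;U\mid\theta)\le H(U\mid\theta)\le2\delta M\log M+O(M),
\]
by~\eqref{eq:hints} and~\eqref{eq:Z}. Lemma~\ref{lem:side} and Cauchy--Schwarz now yield
\begin{align*}
I(\theta;X_n\mid U)&\ge\sum_{\ell\le n}h(\x_\ell\mid V_\ell)-h(X_n\mid\theta)\\
&\ge nM\,\E d_\R(\cP)-(C\sqrt\delta+o(1))M\log M .
\end{align*}
Substitution into~\eqref{eq:split} gives
\[
\frac{I(\theta;X_n)}{M\log M}\ge\E\Bigl[1-\frac{|\cP|}M+\frac L{\log M}\,d_\R(\cP)\Bigr]-C\sqrt\delta-o(1).
\]
The bracket is always at least $\Psi_{\R_0}(L/\log M)$. Finally, each snapshot carries at most $2M\log\kappa$ nats about $\theta$, so $I(\theta;X_L)\ge I(\theta;X_n)-O(M)$.
\end{proof}

\section{The Blind Learning Curve}\label{sec:curve}

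\subsection{Unknown Group and Unknown Spectrum}

Theorem~\ref{thm:info} assumes that the covariance is known up to relabeling. Under transitive symmetry, this knowledge has negligible cost.

\begin{lemma}[Few Unlabeled Models]\label{lem:net}
There is a set $\mathcal N\subset\cT$ with $\log|\mathcal N|=o(M\log M)$ such that every member of $\cT$ is within distance $o(\sqrt M)$ of a relabeling of a member of $\mathcal N$.
\end{lemma}

\begin{proof}
Su and Xia~\cite[Theorem 1.1]{suxia} prove that Cayley digraphs form a proportion $1-o(1)$ of the isomorphism classes of vertex-transitive digraphs of order $N$. There are $N^{O(\log^2N)}$ groups of order $N$~\cite{pyber}, each with at most $2^N$ Cayley digraphs. So there are at most $4^N$ such classes for large $N$.

Put $\xi=1/\log M$. Quantize the real and imaginary parts of each entry of $\R\in\cT$: to zero if the modulus is below $\xi/\sqrt M$, and otherwise to the nearest signed power of $1+\xi$. The total error is $O(\xi\sqrt M)$. The result is invariant under $\Aut(\R)$, and its entries lie in a fixed alphabet of size $O(\log^4M)$.

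Encode this alphabet by subsets of $\mathbb Z_k\setminus\{1\}$, with $2\le k=O(\log\log M)$. Form a digraph on $[M]\times\mathbb Z_k$ with the arcs $(i,a)\to(i,a+1)$ and, for $i\ne j$, the arcs $(i,a)\to(j,a+s)$ with $s$ in the code of entry $(i,j)$. The group $\Aut(\R)\times\mathbb Z_k$ acts transitively on it. Its isomorphism class and the second coordinates of its vertices determine the off-diagonal quantized entries up to relabeling. Hence there are at most $(4k)^{Mk}\,O(\log^4M)$ quantized matrices up to relabeling. Choose one member of $\cT$ for each.
\end{proof}

\begin{theorem}[Blind Learning Curve]\label{thm:curve}
Fix $\varepsilon>0$, and let $\alpha=L/\log M\le\alpha_0$.
\begin{enumerate}
\item[(i)] \textbf{(Converse)} For every $\R\in\cK$, every estimator has average risk over the relabelings of $\R$ at least
\[
\frac{\Psi_\R(\alpha+\varepsilon)-\Psi_\R(\alpha)}\varepsilon-o(1).
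\]
This holds even if the estimator knows $\R$ up to relabeling.
\item[(ii)] \textbf{(Universal achievability)} If $\alpha\ge\varepsilon$, there is one estimator, depending only on $M,L,\kappa,\varepsilon$, whose risk at every $\R\in\cT$ is at most
\[
t(\R)+o(1),\qquad\text{where}\quad t(\R)=\frac{\Psi_\R(\alpha)-\Psi_\R(\alpha-\varepsilon)}\varepsilon .
\]
\end{enumerate}
In particular, if one partition $\cP$ is optimal in~\eqref{eq:psi} throughout $[\alpha-\varepsilon,\alpha+\varepsilon]$, both bounds equal $d_\R(\cP)+o(1)$.
\end{theorem}

\begin{proof}
Put $m=\lfloor\varepsilon\log M\rfloor$ and $I_\ell=I(\R;X_\ell)$. For any prior, Proposition~\ref{prop:identity} gives
\begin{equation}\label{eq:slopes}
\frac{I_{L+m}-I_L}m-o(M)\le r_L\le\frac{I_L-I_{L-m}}m+o(M),
\end{equation}
where the right inequality requires $m\le L$.

\textit{Part (i).} Apply the left inequality to the uniform relabeling prior, and use Theorem~\ref{thm:info} with $\alpha_0+\varepsilon$ in place of $\alpha_0$.

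\textit{Part (ii).} First take a finitely supported prior on $\cT$ that is invariant under relabeling. We claim that, uniformly over such priors and $\ell\le L$,
\begin{equation}\label{eq:anyprior}
I_\ell=\bigl(\E\Psi_\R(\ell/\log M)+o(1)\bigr)M\log M .
\end{equation}
For the lower bound, write $\R=\R_0^\theta$ with $\theta$ uniform and independent of the random matrix $\R_0$. Then $I_\ell\ge I(\theta;X_\ell\mid\R_0)$, and Theorem~\ref{thm:info} applies. For the upper bound, approximate $\R$ by a relabeling of some $\mathbf N\in\mathcal N$, and choose $\Sm\in\mathcal S(\mathbf N)$ for that relabeling as in~\eqref{eq:cover}. Then
\[
I_\ell\le\log|\mathcal N|+\E\log|\mathcal S(\mathbf N)|+\ell\,\E\KL(\R\|\Sm).
\]
The approximation changes the divergence by $o(M)$ and $\Psi$ by $o(1)$. This proves~\eqref{eq:anyprior}.

By~\eqref{eq:slopes}, the Bayes risk is at most $\E t(\R)+\xi_M$, where $\xi_M\to0$ does not depend on the prior. The same bound holds for every finitely supported prior on $\cT$. Indeed, Bayes risk is concave in the prior and invariant under relabeling, so symmetrizing the prior cannot decrease it.

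It remains to apply the minimax argument. For fixed $M$ and $L$, the functions ``risk minus $t$'' of $\cK$-valued estimators are equicontinuous on the compact set $\cT$. Up to an error $1/M$, it suffices to bound them on a finite subset. The loss is convex in $\hat\R^{-1}$, and $\cK$ is convex and closed under inversion. So the vectors that dominate one of these functions on the finite subset form a convex set. If this set contained no vector with all coordinates below $\xi_M+1/M$, a separating hyperplane would give a prior violating the Bayes bound.
\end{proof}

\subsection{Thresholds}

\begin{corollary}[The Logarithmic Scale]\label{cor:extremes}
Let $\R\in\cT$ and fix $\varepsilon\in(0,1)$. If $L\le(1-\varepsilon)\log M/(2\log\kappa)$, every estimator has average risk at least $\varphi(\R)-o(1)$ over the relabelings of $\R$. If $L/\log M\to\infty$, one estimator has risk $o(1)$ throughout $\cT$.
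\end{corollary}

\begin{proof}
Write each block determinant as a product of conditional variances, all of which lie in $[1/\kappa,\kappa]$. The first sensor of a block contributes its unconditional variance, so
\[
\varphi(\R)-d_\R(\cP)\le2\log\kappa\,(1-|\cP|/M).
\]
Thus $\Psi_\R(\alpha)=\alpha\varphi(\R)$ for $\alpha\le1/(2\log\kappa)$, and Theorem~\ref{thm:curve}(i) applies. Taking $\varepsilon=\alpha$ in Theorem~\ref{thm:curve}(ii) gives risk at most $1/\alpha+o(1)$ for each fixed $\alpha$, which proves the second assertion.
\end{proof}

Call a data-dependent transitive group $\hat G$ \emph{asymptotically matched} if
\[
\E\max_{g\in\hat G}\|\mathbf P_g\R-\R\mathbf P_g\|^2=o(\|\R\|^2).
\]
Recall that a transitive group is \emph{primitive} if it preserves only the two trivial partitions. Every transitive group of prime degree is primitive.

\begin{corollary}[Spectral Flatness Threshold]\label{cor:flat}
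Let $\R\in\cT$ have primitive automorphism group, with $\varphi(\R)$ bounded away from zero. Fix $\varepsilon\in(0,1)$ and put
\[
L^*=\frac{\log M}{\varphi(\R)} .
\]
\begin{enumerate}
\item[(i)] If $L\le(1-\varepsilon)L^*$, then under a uniform relabeling every estimator has risk at least $\varphi(\R)-o(1)$, and no procedure returns an asymptotically matched group.
\item[(ii)] If $L\ge(1+\varepsilon)L^*$, a procedure that knows neither the group nor the spectrum has risk $o(1)$ and returns an asymptotically matched group.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:blocks}, $\Psi_\R(\alpha)=\min\{\alpha\varphi(\R),1-1/M\}$. Both risk statements follow from Theorem~\ref{thm:curve}, discarding surplus snapshots if necessary.

In (ii), let $\tilde\R$ be a nearest point of $\cT$ to the estimate. Then $\E\|\tilde\R-\R\|^2=o(M)$, so $\Aut(\tilde\R)$ is asymptotically matched.

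In (i), an asymptotically matched group would satisfy $\E\|\R-\Pi_{\hat G}\R\|^2=o(M)$. Apply~\eqref{eq:informed} to $\lfloor\varepsilon L^*/2\rfloor$ further snapshots and project the result onto $\cK$. This would give risk $o(1)$ from at most $(1-\varepsilon/2)L^*$ snapshots, a contradiction.
\end{proof}

\begin{example}[A Symmetry Learned in Two Stages]
Let $\R=\R_1\otimes\R_2$, where $\R_1$ is circulant of order $2$ and $\R_2$ is circulant of large prime order. Put $\varphi_i=\varphi(\R_i)$, and suppose $\varphi_1>\varphi_2>0$ are fixed. The cyclic group $\mathbb Z_M$ has four block systems, and they give
\[
\Psi_\R(\alpha)=\min\{\alpha(\varphi_1+\varphi_2),\ \tfrac12+\alpha\varphi_2,\ 1\}+o(1).
\]
The optimal risk drops from $\varphi_1+\varphi_2$ to $\varphi_2$ at $L=\log M/(2\varphi_1)$, and then to zero at $L=\log M/(2\varphi_2)$.
\end{example}

\section{Why Low-Degree Matching Fails}\label{sec:lowdeg}

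\subsection{The Low-Degree Barrier}

Let $M=p^k$ with $p$ prime, and let $G=\mathbb F_p^k$. The case $k=1$ is the cyclic group of the discrete Fourier transform, and $p=2$ gives the Walsh--Hadamard transform. Let $\theta:[M]\to G$ be a uniform bijection. Independently, attach independent uniform signs $\epsilon_\chi$ to the nontrivial characters of $G$. Put
\begin{equation}\label{eq:hard}
\R=2\Id+\A,\qquad A_{ij}=\frac1M\sum_{\chi\ne1}\epsilon_\chi\,\chi(\theta_i-\theta_j).
\end{equation}
Then $\R\in\cT$ with $\kappa=3$. The constant estimate $2\Id$ has squared error $M-1$.

\begin{theorem}[Low-Degree Barrier]\label{thm:lowdeg}
There are absolute constants $c,C>0$ with the following property. In the model~\eqref{eq:hard}, let $D\ge1$ and $1\le L\le cM/D^{12}$. If every entry of $\hat\R$ is a polynomial of degree at most $D$ in the real and imaginary parts of $X_L$, then
\[
\E\|\hat\R-\R\|^2\ge M-1-CL .
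\]
\end{theorem}

The proof reduces the claim to cumulants of entries of $\A$, and these to cumulants of linear relations among the labels. We start with the relations.

\subsection{Linear Relations Under a Random Injection}

For a vector $a$ over $\mathbb F_p$, write $a\cdot\theta=\sum_ia_i\theta_i\in G$.

\begin{lemma}[Relation Lemma]\label{lem:relations}
Let $a_1,\dots,a_q\in\mathbb F_p^M$ each have coordinate sum zero and at least three nonzero coordinates. Put $s_b=\lceil|\supp a_b|/2\rceil$, let $w=|\bigcup_b\supp a_b|$, and set
\[
\nu=\frac12\Bigl(w-2-\sum_b(s_b-2)\Bigr).
\]
If $M\ge2w^2$, then
\[
\Bigl|\cum\bigl(\mathbf 1\{a_b\cdot\theta=0\}-\tfrac1M:\ b\in[q]\bigr)\Bigr|\le3(2q)^q(2w^2)^{w/2}M^{-\nu}.
\]
\end{lemma}

\begin{proof}
We express the cumulant as a rational function of $y=1/M$ and determine its order of vanishing at zero. All vectors are restricted to the $w$ coordinates in the union of the supports.

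\medskip\noindent\textit{Step 1: Reduction to an order of vanishing.}
For each pair $i<j$ call $e_i-e_j$ a \emph{pair vector}. Call a space $Y$ of sum-zero vectors \emph{admissible} if it contains no pair vector. Every nonzero vector of an admissible space has support of size at least three. For a set $E$ of pair vectors, let $r_Y(E)$ be its rank modulo $Y$, and put
\[
Q_Y(y)=\sum_E(-1)^{|E|}y^{r_Y(E)} .
\]
This polynomial has constant term $1$ if $Y$ is admissible, and is zero otherwise. For $S\subseteq[q]$, let $Y_S=\spn\{a_b:b\in S\}$. Inclusion--exclusion over coincidences of independent uniform labels gives
\[
\Pr(a_b\cdot\theta=0\text{ for all }b\in S)=m_S(1/M),\qquad m_S(y)=y^{\dim Y_S}\frac{Q_{Y_S}(y)}{Q_0(y)} .
\]
Whitney's broken circuit theorem~\cite{rota} says that the absolute coefficient of $y^j$ in $Q_Y$ counts certain $j$-element sets of pair vectors. Hence $|Q_Y(y)|\le(1+|y|)^{w^2/2}$. Also $Q_0(y)=\prod_{i<w}(1-iy)$. On the disc $|y|\le1/(2w^2)$, each $m_S$ is therefore analytic and bounded by $2$.

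Let $K(y)$ be the joint cumulant formed from the moments $m_S(y)$, with $y$ subtracted when $q=1$. The cumulant in the lemma is $K(1/M)$, and $|K|\le3(2q)^q$ on the disc. By the Schwarz lemma and $\nu\le w/2$, it suffices to prove $\ord K\ge\nu$, where $\ord$ is the order of vanishing at zero.

\medskip\noindent\textit{Step 2: A connected expansion.}
Call a nonempty set $\gamma\subseteq[q]$ a \emph{cluster} if $Y_\gamma$ is admissible and $\gamma$ cannot be split into two nonempty sets with linearly independent spans. Thus a cluster is connected in the linear matroid of the $a_b$.

Call a family $T$ of disjoint clusters \emph{good} if the sum $Y_T=\sum_{\gamma\in T}Y_\gamma$ is direct and admissible, and \emph{bad} otherwise. Subfamilies of good families are good. A set $S$ has exactly one partition into a good family if $Y_S$ is admissible, namely its matroid components. Otherwise it has none.

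For a nonempty family $T$ define a formal power series $x_T$. If $T$ is good, let
\[
\log(1+x_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\log Q_{Y_{T'}} .
\]
If $T$ is minimal bad, let $x_T=-1$. For other bad $T$, let $x_T=0$. For any family $\mathcal A$ of disjoint clusters, $\prod_{\emptyset\ne T\subseteq\mathcal A}(1+x_T)$ equals $Q_{Y_{\mathcal A}}/Q_0$ if $\mathcal A$ is good, and zero otherwise. Expanding the product gives
\begin{equation}\label{eq:expansion}
m_S=\sum_{\mathcal A}\sum_{\mathcal H}\ \prod_{\gamma\in\mathcal A}y^{\dim Y_\gamma}\prod_{T\in\mathcal H}x_T .
\end{equation}
Here $\mathcal A$ ranges over all partitions of $S$ into clusters, and $\mathcal H$ over all hypergraphs on $\mathcal A$, with singleton edges allowed. The weights multiply over connected components. By the moment--cumulant formula, $K$ is the sum~\eqref{eq:expansion} for $S=[q]$, restricted to connected $\mathcal H$. When $q=1$, subtracting $y$ removes the term with no edge.

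We need one property of the weights:
\begin{itemize}
\item[$(*)$] If $T$ is good and $x_T\ne0$, there is a set $E$ of pair vectors with $r_{Y_T}(E)\le\ord x_T$ such that, for each $\gamma\in T$, some vector of $Y_T\cap\spn E$ has a nonzero component in $Y_\gamma$.
\end{itemize}
To prove it, expand
\[
\log Q_{Y_{T'}}=\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{E_1,\dots,E_m\ne\emptyset}\ \prod_{t=1}^m(-1)^{|E_t|}y^{r_{Y_{T'}}(E_t)} .
\]
Fix a tuple $(E_1,\dots,E_m)$ with union $E$. Suppose all vectors of $Y_T\cap\spn E$ have zero component in some $Y_\gamma$. Then the ranks do not depend on whether $\gamma\in T'$, so the tuple cancels in $\log(1+x_T)$. Every other tuple contributes only powers of $y$ with exponent at least $r_{Y_T}(E)$. Since $\ord x_T=\ord\log(1+x_T)$, this proves $(*)$.

\medskip\noindent\textit{Step 3: Counting coordinates.}
Fix a nonzero connected term $(\mathcal A,\mathcal H)$ of $K$. We must show that
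\begin{equation}\label{eq:goal}
w\le2+\sum_b(s_b-2)+2\sum_{\gamma\in\mathcal A}\dim Y_\gamma+2\sum_{T\in\mathcal H}\ord x_T .
\end{equation}
We grow a set $N\subseteq[q]$ of \emph{absorbed} indices and a set $O$ of coordinates containing their supports. Each edge is processed at most once. We maintain $|O|\le2+\beta$, where the budget is
\[
\beta=\sum_{b\in N}(s_b-2)+2\sum_{\gamma\in\mathcal A}\dim Y_{N\cap\gamma}+2\sum_{T\text{ processed}}\ord x_T .
\]
When $N=[q]$, this gives~\eqref{eq:goal}.

The basic count is as follows. Suppose $z=\sum_{b\in N'}c_ba_b$ with every $c_b\ne0$. Let $z$ have $t_{\rm in}$ nonzero coordinates in $O$ and $t_{\rm out}$ outside $O$. A coordinate that occurs in one of these $a_b$ but not in $z$ occurs in at least two of them. Absorbing $N'$ therefore adds at most
\begin{equation}\label{eq:count}
\sum_{b\in N'}s_b+\Bigl\lfloor\frac{t_{\rm out}-t_{\rm in}}2\Bigr\rfloor
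\end{equation}
coordinates to $O$. None of the following four moves increases $|O|-\beta$.

\emph{(a) Completing a cluster.} Let $\gamma$ be partly absorbed. Since it is connected, there is a minimal $N'\subseteq\gamma\setminus N$ whose span contains a nonzero $z\in Y_{N\cap\gamma}$. By minimality, $z$ uses every member of $N'$, and absorbing $N'$ raises $\dim Y_{N\cap\gamma}$ by $|N'|-1$. The budget grows by $\sum_{N'}s_b-2$. Here $t_{\rm out}=0$ and $t_{\rm in}\ge3$, so~\eqref{eq:count} is at most the same amount. Repeat until $\gamma$ is absorbed.

\emph{(b) Attaching clusters.} Let $T'$ be a nonempty good family of clusters disjoint from $N$. Suppose $z=\sum_{\gamma\in T'}z_\gamma$, with $0\ne z_\gamma\in Y_\gamma$, has $t_{\rm out}\le2$. Express each $z_\gamma$ with nonzero coefficients in linearly independent vectors of $\gamma$, and absorb the set $N'$ of indices used. The budget grows by $\sum_{N'}s_b$. Since $T'$ is good, $t_{\rm in}+t_{\rm out}\ge3$. Thus $t_{\rm out}-t_{\rm in}\le1$, and~\eqref{eq:count} is at most $\sum_{N'}s_b$. Complete these clusters by (a).

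\emph{(c) Processing a bad edge.} Let $T$ be minimal bad and contain both absorbed and unabsorbed clusters. There are $z_\gamma\in Y_\gamma$ whose sum is zero or a pair vector, and by minimality they are all nonzero. The unabsorbed clusters form a proper subfamily, which is good. Their part of the sum has $t_{\rm out}\le2$, so (b) absorbs them.

\emph{(d) Processing a good edge.} Let $T$ be any good edge. Take $E$ from $(*)$, and let $E_0\subseteq E$ be a basis of $E$ modulo $Y_T$. Add the supports of $E_0$ to $O$. This adds at most $2\ord x_T$ coordinates, which processing $T$ pays for. For each $e\in E\setminus E_0$, subtract a combination of $E_0$ to obtain $z_e\in Y_T$. These vectors span $Y_T\cap\spn E$, and each has at most two nonzero coordinates outside $O$. For each $z_e$ in turn, apply (b) to its nonzero components in unabsorbed clusters, if there are any. By $(*)$, all clusters of $T$ end up absorbed.

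It remains to start from $N=O=\emptyset$. If $\mathcal H$ has a good edge, start with (d). If it has only bad edges, choose one and absorb independent representations of its vectors $z_\gamma$. Then~\eqref{eq:count} gives $|O|\le\beta+1$. If $\mathcal H$ has no edge, then $\mathcal A$ is a single cluster and $q\ge2$. Absorb a minimal dependent subset; \eqref{eq:count} with $z=0$ gives $|O|\le\beta+2$.

In each case, complete the partly absorbed clusters by (a). As long as some cluster is unabsorbed, connectivity provides an edge containing both absorbed and unabsorbed clusters, and (c) or (d) applies. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Cumulants of the Covariance}

\begin{lemma}[Cumulant Bound]\label{lem:cum}
In the model~\eqref{eq:hard}, for $n\ge2$ and $M\ge8n^2$,
\[
\sum_{i_1,j_1,\dots,i_n,j_n}|\cum(A_{i_1j_1},\dots,A_{i_nj_n})|^2\le(Cn^{12})^nM^{2-n},
\]
where $C$ is absolute.
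\end{lemma}

\begin{proof}
Fix the indices, and let $v$ be the number of distinct ones. For $b\subseteq[n]$, put $a_b=\sum_{t\in b}(e_{i_t}-e_{j_t})$ over $\mathbb F_p$. Let $\mu_s$ be the $s$th cumulant of a uniform sign, so that $\mu_1=0$ and $|\mu_s|\le s^s$. Given $\theta$, the joint cumulant of the entries indexed by $b$ is
\[
\mu_{|b|}M^{-|b|}\sum_{\chi\ne1}\chi(a_b\cdot\theta)=\mu_{|b|}M^{1-|b|}\bigl(\mathbf 1\{a_b\cdot\theta=0\}-\tfrac1M\bigr).
\]
The law of total cumulance~\cite{brillinger} expresses the unconditional cumulant as
\begin{equation}\label{eq:total}
\sum_\sigma\Bigl(\prod_{b\in\sigma}\mu_{|b|}\Bigr)M^{|\sigma|-n}\cum\bigl(\mathbf 1\{a_b\cdot\theta=0\}-\tfrac1M:\ b\in\sigma\bigr),
\end{equation}
where $\sigma$ ranges over partitions of $[n]$ without singletons. Fix $\sigma$ and put $q=|\sigma|\le n/2$.

Suppose first that every $a_b$ has support of size at least three. An index that occurs in block $b$ but not in $\supp a_b$ occupies at least two of that block's $2|b|$ positions. In the notation of Lemma~\ref{lem:relations}, it follows that $v\le w+\sum_b(|b|-s_b)$. Hence $2\nu\ge v-n-2+2q$, and
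\[
M^{q-n-\nu}\le M^{1-(n+v)/2}.
\]

Otherwise some $a_b$ is zero or a nonzero multiple of a pair vector. Its indicator is then constant, so the term vanishes unless $q=1$. If $q=1$ and $a_b=0$, then $v\le n$ and the term is at most $|\mu_n|M^{1-n}$. If $q=1$ and $a_b\ne0$, then $v\le n+1$ and the term has modulus $|\mu_n|M^{-n}$. Both are at most $|\mu_n|M^{1-(n+v)/2}$.

There are at most $n^n$ partitions, $\prod_b|\mu_{|b|}|\le n^n$, and $w\le2n$. So~\eqref{eq:total} has modulus at most $(24n^5)^nM^{1-(n+v)/2}$. The $2n$ indices have at most $(2n)^{2n}$ equality patterns, and a pattern with $v$ classes occurs at most $M^v$ times. Squaring and summing proves the lemma.
\end{proof}

\subsection{Proof of the Barrier}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
We give the argument of Schramm and Wein~\cite{sw} in complex form. Write $X_L=S+Z$. Given $\A$, the columns of $S$ are independent $\mathcal{CN}(\mathbf 0,\Id+\A)$ vectors. The matrix $Z$ has independent standard complex Gaussian entries and is independent of $(\A,S)$. Fix $i,j$ and define a formal power series in two $M\times L$ arrays $u,v$:
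\[
\Phi(u,v)=\frac{\E[A_{ji}\,e^{u\cdot S+v\cdot\bar S}]}{\E[e^{u\cdot S+v\cdot\bar S}]}=\sum_{\alpha,\beta}\Phi_{\alpha\beta}u^\alpha v^\beta .
\]
For every polynomial $f$ in $X_L$ and its conjugate,
\[
\E[A_{ji}f(X_L)]=\sum_{\alpha,\beta}\Phi_{\alpha\beta}\,\E[\partial^\alpha\bar\partial^\beta f(X_L)].
\]
This is immediate for $f=e^{u\cdot X+v\cdot\bar X}$, and follows for polynomials by comparing coefficients. Parseval's identity for the complex Hermite expansion in $Z$, followed by Jensen's inequality in $S$, gives
\[
\sum_{\alpha,\beta}\frac{|\E\,\partial^\alpha\bar\partial^\beta f|^2}{\alpha!\,\beta!}\le\E|f|^2 .
\]
If $\deg f\le D$, Cauchy--Schwarz now gives $|\E[A_{ji}f]|^2\le\Lambda_{ij}\E|f|^2$, where
\[
\Lambda_{ij}=\sum_{|\alpha|+|\beta|\le D}\alpha!\,\beta!\,|\Phi_{\alpha\beta}|^2 .
\]
Since $A_{ji}=\overline{A_{ij}}$, it follows that $\E|f-A_{ij}|^2\ge\E|A_{ij}|^2-\Lambda_{ij}$.

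Given $\A$, the expectation of $e^{u\cdot S+v\cdot\bar S}$ is $\exp\sum_{a,b,\ell}(\Id+\A)_{ab}u_{a\ell}v_{b\ell}$. Therefore
\[
\Phi=\sum_{d\ge0}\frac1{d!}\sum_{i_1,j_1,\dots,i_d,j_d}\cum(A_{ji},A_{i_1j_1},\dots,A_{i_dj_d})\prod_{t=1}^d\sum_{\ell=1}^Lu_{i_t\ell}v_{j_t\ell}.
\]
The term $d=0$ vanishes because $\E\A=0$. After expansion, a monomial $u^\alpha v^\beta$ with $|\alpha|=|\beta|=d$ collects at most $d!^2/(\alpha!\,\beta!)$ terms. Another application of Cauchy--Schwarz gives
\[
\Lambda_{ij}\le\sum_{1\le d\le D/2}L^d\sum_{i_1,j_1,\dots,i_d,j_d}|\cum(A_{ji},A_{i_1j_1},\dots,A_{i_dj_d})|^2 .
\]
Sum over $i,j$ and apply Lemma~\ref{lem:cum} with $n=d+1\le D$. Its hypothesis holds when $c$ is small. We obtain
\[
\sum_{i,j}\Lambda_{ij}\le L\sum_{n=2}^D(Cn^{12})^2\Bigl(\frac{CD^{12}L}M\Bigr)^{n-2}\le C'L,
\]
provided $Cc\le1/2$. Since $\|\A\|^2=M-1$, the theorem follows.
\end{proof}

\begin{remark}[The Exponential Gap]\label{rem:gap}
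For prime $M$, the covariance~\eqref{eq:hard} has primitive automorphism group, and $\varphi(\R)\to\log(2/\sqrt3)>1/7$ in probability. By Corollary~\ref{cor:flat}, $7\log M$ snapshots give squared error $o(M)$. By Theorem~\ref{thm:lowdeg}, for any fixed $\varepsilon>0$, estimators of degree $M^{o(1)}$ have squared error at least $(1-o(1))M$ even with $M^{1-\varepsilon}$ snapshots. The exponent $1$ is optimal: the sample covariance has degree two and mean squared error $(\Tr\R)^2/L$, which is $o(M)$ once $L/M\to\infty$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Three Prices for One Covariance}

For the shuffled circulant model~\eqref{eq:hard} with $M$ prime, the following numbers of snapshots are needed to reach a small fixed error per sensor.

\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Snapshots\\
\midrule
Group action known & $\Theta(1)$\\
Group action unknown, any estimator & $(1+o(1))\log M/\log(2/\sqrt3)$\\
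Group action unknown, degree $M^{o(1)}$ & $M^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

Both lower bounds hold when the abstract group is known. The difficulty lies in finding how it acts on the sensors. Physical knowledge of that action, such as an array geometry, is what makes the first row available.

\subsection{Scope}

The statistical results assume Gaussian snapshots and a bounded condition number, and they measure error per sensor. They give an asymptotically matched group and do not assert exact recovery of $\Aut(\R)$. They do not address the selection conjecture of~\cite{thornton}, in which $M$ is fixed and the signal-to-noise ratio tends to infinity. The universal estimator comes from a minimax argument and is not claimed to be efficient. Its existence depends on the classification of finite simple groups through Lemma~\ref{lem:net}; Theorem~\ref{thm:info} and the lower bounds do not.

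Theorem~\ref{thm:lowdeg} is unconditional for polynomial estimators. It is evidence, and not a proof, that no polynomial-time algorithm does better. It leaves room for efficient methods when the covariance has additional structure, or when a short list of candidate actions is supplied.

\section{Conclusion}\label{sec:conc}

An unknown transitive symmetry can replace all but logarithmically many snapshots. The amount that can be learned at each sample size is determined by the block systems of the group and the log-determinants of the corresponding blocks. For primitive symmetry this reduces to one number, the spectral flatness. Low-degree estimators cannot in general obtain this gain, even for cyclic groups.

\end{document}
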